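# The Size of Minimal Lies in Strategic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bailey and Tovey showed that many stable mechanisms yield sincerely stable matchings when strategic individuals lie as little as possible in Kendall tau distance. We ask who lies at such an equilibrium, and by how much. For the Gale-Shapley algorithm and for fully-randomized mechanisms, we determine all pure minimally dishonest equilibria: they correspond to locally optimal spanning trees of a graph of suitors. Consider Gale-Shapley in a uniformly random market with $n$ men, $n$ women and complete lists. With high probability, the most honest equilibrium uses $(1+o(1))n$ swaps, the least honest uses $\Theta(n^{3/2}\sqrt{\log n})$, and in every equilibrium exactly one woman declares a man unacceptable. The trees also show that optimizing backfires. A stable mechanism that minimizes a nondecreasing function of the ranks, with a fixed tie-breaking order, never attains its sincere optimum in equilibrium unless there is only one stable matching. In the random market, with high probability, the man-optimal and woman-optimal matchings are both equilibrium outcomes of the egalitarian mechanism.

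## 1 Introduction

A stable matching mechanism receives a preference list from each man and woman and returns a matching that is stable for those lists. No such mechanism makes honesty a dominant strategy [18]. Bailey and Tovey [2] therefore study the equilibria at which each individual is *minimally dishonest*: among all best responses, he or she submits one that is as few adjacent swaps from the truth as possible. They prove that these equilibria yield sincerely stable matchings under fully-randomized mechanisms, and under mechanisms that are monotonic and independent of non-spouses (INS). Under the man-proposing Gale-Shapley algorithm [8], the outcome is always the woman-optimal matching.

Those results concern the outcome. This paper concerns the lies. The refinement is motivated by an aversion to lying, so it is natural to ask how much lying it leaves. Each individual's lie is minimal given the others. However, one lie can make another necessary, and the total can be far from minimal.

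Our results, all for pure equilibria, are as follows.

(1) Under Gale-Shapley and fully-randomized mechanisms, the equilibria are exactly the profiles obtained from certain spanning trees, which we call *settled*. Every equilibrium of a monotonic INS mechanism also has this form. A most honest Gale-Shapley equilibrium can be found in polynomial time (Section 3).

(2) Suppose a stable mechanism minimizes a nondecreasing function of the submitted ranks and breaks ties in a fixed order. At every profile with two or more stable matchings, the matching it would select from honest lists is not an equilibrium outcome (Section 4). Bailey and Tovey prove this reversal for Gale-Shapley. For the egalitarian objective, they give an instance on which implementation fails.

(3) In a uniformly random $n\times n$ market under Gale-Shapley, with high probability, the least total number of swaps at an equilibrium is $(1+o(1))n$ and the greatest is $\Theta(n^{3/2}\sqrt{\ln n})$. One equilibrium has at most $\ln^2 n$ liars and another has $\Theta(n)$, although all equilibria produce the same matching (Section 5).

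(4) In the same market, with high probability, the egalitarian mechanism has equilibria whose outcomes have total rank $(1+o(1))n^2/\ln n$. Honest lists would give $(2+o(1))n^{3/2}$ (Section 6).

### 1.1 Related Literature on Small Manipulations

Gale and Sotomayor [9] show that women can force the woman-optimal matching by truncating their lists. Later work economizes on such manipulations. Gonczarowski [10] minimizes blacklists. Vaish and Garg [19] and Deng, Shen and Tang [4] study manipulations in which a woman promotes a single man. Ndiaye, Norin and Vetta [15] show that a coalition of women can force the woman-optimal matching exactly when it meets every rotation exposed there. They also show that the smallest such coalition in a random market has expected size $(\frac12+o(1))\ln n$. Kupfer [14] determines the ranks produced by one strategic woman. These papers do not determine how many swaps are made in equilibrium.

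Our graph is a version of the suitor graph of Kobayashi and Matsui [13], and Lemma 3.2 restates standard facts about rotations [11, 12]. Boehmer et al. [3] use minimum spanning arborescences to make a given matching uniquely stable by deleting acceptable pairs. They show that the analogous problem for swaps, with an arbitrary target matching, is NP-complete. What is new here is the identification of equilibria with locally optimal trees, and the analysis of the best and worst such trees. We rely on Pittel's estimates for random markets [16, 17]. One construction adapts the depth-first search method for long paths and induced paths in random graphs [1, 5].

## 2 Preliminaries

Each individual $z\in M\cup W$ has a strict sincere order $\Pi_z$ on the other side together with $z$, which stands for being single. We write $\mathrm{rk}_z(y)$ for the position of $y$ in $\Pi_z$, and $\mu_M,\mu_W$ for the sincere man-optimal and woman-optimal stable matchings. Individuals submit a putative profile $\bar\Pi$, and the mechanism $r$ returns a lottery over the $\bar\Pi$-stable matchings.

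A mechanism is *fully-randomized* if it gives an individual a partner with probability one only when every putatively stable matching does so. For the next two properties, let $z$ exchange adjacent entries, moving $j$ above $k$. The mechanism is *monotonic* if this never lowers the probability that $z$ gets $j$. It is *INS* if, whenever $z$ had probability zero of getting $k$, the exchange raises the probability of no partner other than $j$.

Call $y$ *attainable* for $z$ if, with the other lists fixed, some list of $z$ admits a stable matching that assigns $y$ to $z$. We use three classical facts.

- **(F1)** The same individuals are single in all stable matchings. Two people who are partners in just one of two stable matchings have opposite preferences between those matchings [11].
- **(F2)** Gale-Shapley gives every woman her worst stable partner [11].
- **(F3)** If $\mu$ is the only stable matching of a profile $P$, then no partner above $\mu(z)$ in $P_z$ is attainable for $z$ [6, 18].

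### 2.1 Minimally Dishonest Equilibria

The Kendall tau distance $K$ counts the pairs that two lists order differently. By (F1), an individual secures an attainable partner by listing only that partner as acceptable. Hence the definition in [2] takes the following form.

**Definition 2.1.** A profile $\bar\Pi$ is a *minimally dishonest equilibrium*, or simply an *equilibrium*, with outcome $\mu$ if:

- **(E1)** $r(\bar\Pi)=\mu$ with probability one;
- **(E2)** no $z$ has an attainable partner sincerely better than $\mu(z)$;
- **(E3)** no $z$ obtains $\mu(z)$ with probability one from a list strictly closer to $\Pi_z$ than $\bar\Pi_z$ is.

A *liar* is an individual with $\bar\Pi_z\ne\Pi_z$. The *total dishonesty* is $\sum_zK(\bar\Pi_z,\Pi_z)$. A list of $z$ is *$\mu$-faithful* if it agrees with $\Pi_z$ down to and including $\mu(z)$.

**Proposition 2.2** ([2, Sections 3–5]). *Let $r$ be fully-randomized, or monotonic and INS, and let $\bar\Pi$ be an equilibrium with outcome $\mu$. Then $\mu$ is sincerely stable, $\mu$ is the only $\bar\Pi$-stable matching, and every submitted list is $\mu$-faithful. Gale-Shapley is monotonic and INS, and its equilibria have outcome $\mu_W$.*

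## 3 Equilibria and Settled Trees

Let $\mu$ be stable for a profile $P$, and let $z$ be matched. A *suitor* of $z$ is someone on the other side who ranks $z$ above his or her own partner. The *options* of $z$ are the suitors of $z$ together with $z$. By stability they all lie below $\mu(z)$ in $P_z$. The first of them is the *fallback* of $z$. An option $y$ *leads to* $\mu(y)$ if $y$ is a matched suitor, and to a root $*$ otherwise.

Now let $\mu$ be sincerely stable. It is then stable, with the same options, in every $\mu$-faithful profile. A *tree* $\tau$ chooses an option $\tau(z)$ for each matched $z$, so that following the choices takes everyone to $*$. The *descendants* of $z$ are those whose route passes through $z$, including $z$. The tree is *settled* if each $\tau(z)$ is the sincerely best option of $z$ that does not lead to a descendant of $z$.

Let $f_z$ be the sincere fallback of $z$. The *price* of an option $y$ is

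$$c_z(y)=\mathrm{rk}_z(y)-\mathrm{rk}_z(f_z).$$

The *cheapest list* for $f_z$ is $\Pi_z$. A cheapest list for another option $y$ is obtained from $\Pi_z$ in two moves. First move $f_z$ down past zero or more entries, none of them an option. Then move $y$ up to the position just above $f_z$. Cheapest lists are $\mu$-faithful.

Let $\mathcal E(\mu)$ be the set of profiles in which everyone single under $\mu$ is honest and, for some settled tree $\tau$, every matched $z$ submits a cheapest list for $\tau(z)$.

**Theorem 3.1.** *Let $\mu$ be sincerely stable.*

1. *If $r$ is fully-randomized, the equilibria with outcome $\mu$ are exactly the members of $\mathcal E(\mu)$.*
2. *If $r$ is Gale-Shapley, the equilibria are exactly the members of $\mathcal E(\mu_W)$.*
3. *If $r$ is monotonic and INS, every equilibrium with outcome $\mu$ belongs to $\mathcal E(\mu)$.*

We need three lemmas. The first describes uniqueness of a stable matching in terms of fallbacks.

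**Lemma 3.2.** *Let $\mu$ be $P$-stable.*

*(a) If the fallbacks contain a cycle, then reassigning each member of the cycle to his or her fallback gives another $P$-stable matching.*

*(b) If $\nu$ is $P$-stable and $z$ is worse off in $\nu$ than in $\mu$ according to $P$, then the fallback of $z$ leads to an individual who is also worse off.*

*Consequently, $\mu$ is the only $P$-stable matching if and only if the fallbacks form a tree.*

*Proof.* (a) Say the cycle consists of women. The new matching is individually rational, and no man is worse off. A man who prefers $w$ to his new partner is therefore a suitor of $w$. She holds $\mu(w)$ or her fallback, so she does not prefer him.

(b) By (F1), $z$ is matched in both matchings and $\nu(z)$ is a suitor of $z$. The fallback $y$ is ranked at least as high as $\nu(z)$, so it is also a suitor. By stability of $\nu$, the individual $y$ likes $\nu(y)$ at least as much as $z$, and hence more than $\mu(y)$. By (F1), $y$ is matched in $\mu$ and $\mu(y)$ is worse off in $\nu$.

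Finally, if $\nu\neq\mu$, then someone is worse off by (F1). By (b), the fallbacks starting from that person never reach $*$. ∎

**Lemma 3.3.** *Every list of $z$ in which $y$ precedes the other options is at distance at least $c_z(y)$ from $\Pi_z$. Equality holds exactly for the cheapest lists for $y$.*

*Proof.* Assume $y\ne f_z$. The pair $\{f_z,y\}$ is inverted, and each entry sincerely between them is inverted with at least one of them. This gives $c_z(y)$ inversions. If there are no others, all remaining entries keep their order, and $y,f_z$ form a consecutive block inserted among the entries that lay between them. The block must precede the other options, so the list is a cheapest list. The converse is immediate. ∎

The third lemma lets us restrict attention to faithful deviations.

**Lemma 3.4.** *Suppose $y$ is the lowest in $P_z$ of the $P$-stable partners of $z$, and no attainable partner is sincerely better than $y$. Obtain $P^*_z$ by moving $y$ and all sincerely better entries to the front, in sincere order. Then $K(P_z^*,\Pi_z)\le K(P_z,\Pi_z)$, and every matching stable for $[P_{-z},P_z^*]$ assigns $y$ to $z$.*

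*Proof.* The move creates no inversion. Suppose $\nu$ is stable for the new profile and $\nu(z)=y'\ne y$. Since $y'$ is attainable, it is sincerely worse than $y$. Everything above $y'$ in $P_z$ thus remains above it in $P_z^*$, so $\nu$ is $P$-stable. By hypothesis, $y'$ is above $y$ in $P_z$. By (F1), $y\ne z$ and $y$ prefers $z$ to $\nu(y)$. Then $\{y,z\}$ blocks $\nu$ in the new profile, a contradiction. ∎

*Proof of Theorem 3.1.* Let $\bar\Pi$ be an equilibrium with outcome $\mu$. By Proposition 2.2 and Lemma 3.2, it is $\mu$-faithful and its fallbacks form a tree $\tau$. A single individual can turn honest without changing this tree, and so is honest by (E3).

For matched $z$, let $y$ be the best option that does not lead to a descendant. If $z$ submits a cheapest list for $y$, the fallbacks still form a tree, so the outcome is still $\mu$. By (E3) and Lemma 3.3,

$$c_z(y)\ge K(\bar\Pi_z,\Pi_z)\ge c_z(\tau(z))\ge c_z(y).$$

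Hence $\tau(z)=y$ and $\bar\Pi_z$ is a cheapest list. This proves necessity in all three parts.

Conversely, let $\bar\Pi\in\mathcal E(\mu)$ have tree $\tau$. Lemma 3.2 gives (E1). Faithfulness and (F3) give (E2).

Before checking (E3), we show that only women lie when $\mu=\mu_W$. If some man lies, choose one with no other liar among his descendants. His sincere fallback leads to a descendant, from whom sincere fallbacks lead back to him. By Lemma 3.2(a), this cycle gives a sincerely stable matching that some women prefer to $\mu_W$, which is impossible.

Now suppose a liar $z$ obtains $\mu(z)$ surely from a closer list. Then $\mu(z)$ is the lowest stable partner of $z$ under that list, by full randomization in part 1 and by (F2) in part 2. Lemma 3.4 gives a faithful list, also closer than $\bar\Pi_z$, under which $\mu(z)$ is the only stable partner of $z$. By Lemma 3.3, its fallback has a smaller price than $\tau(z)$. That fallback therefore leads to a descendant and closes a cycle through $z$. This contradicts Lemma 3.2(a). ∎

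Settled trees are generated by a serial procedure.

> **Algorithm 1.** While some matched individual has not chosen, select any such individual. He or she chooses the sincerely best option that does not close a cycle with the choices already made.

**Corollary 3.5.** *The possible outputs of Algorithm 1 are exactly the settled trees. For a given sincerely stable $\mu$, a member of $\mathcal E(\mu)$ of least total dishonesty can be found in polynomial time.*

*Proof.* An option rejected by $z$ leads to someone who remains a descendant of $z$, so every output is settled. Conversely, a settled tree is reproduced by selecting descendants before their ancestors. A tree of least total price is settled, since otherwise one switch would lower its price. Such a tree is a minimum spanning arborescence, which can be computed in polynomial time [7]. ∎

Table 1 shows how one lie can cause another.

| Men | Women |
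|---|---|
| $m_1:\ w_2,w_3,w_1,\mathbf{m_1}$ | $w_1:\ m_1,m_2,m_3,\mathbf{w_1}$ |
| $m_2:\ w_1,w_2,w_3,\mathbf{m_2}$ | $w_2:\ m_2,m_3,m_1,\mathbf{w_2}$ |
| $m_3:\ w_1,w_3,w_2,\mathbf{m_3}$ | $w_3:\ m_3,m_2,m_1,\mathbf{w_3}$ |

*Table 1: Sincere preferences with three Gale-Shapley equilibria.*

Here $\mu_W(w_i)=m_i$, and the sincere fallbacks lead from $w_1$ to $w_2$ and from both $w_2$ and $w_3$ to $w_1$. In the first equilibrium, $w_2$ declares $m_1$ unacceptable. In the second, $w_1$ declares $m_2$ and $m_3$ unacceptable. In the third, $w_1$ swaps $m_2$ and $m_3$, which forces $w_3$ to declare $m_1$ unacceptable. Thus $w_3$ lies even though she has the same partner in every sincerely stable matching.

## 4 Rank-Minimizing Mechanisms

Let $\Phi$ be a nondecreasing function of the vector of ranks that the individuals' submitted lists give to their partners. The associated *rank-minimizing* mechanism selects the putatively stable matching of least $\Phi$, breaking ties by a fixed order on matchings. The sum of the men's ranks gives Gale-Shapley. The sum of all ranks gives an egalitarian mechanism, and the largest rank gives a minimum-regret mechanism.

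**Theorem 4.1.** *If $r$ is rank-minimizing and $\Pi$ has more than one stable matching, then no equilibrium has outcome $r(\Pi)$.*

*Proof.* We first check that $r$ is monotonic and INS. Let $z$ move $j$ above the adjacent entry $k$. Stable matchings that give $j$ to $z$ remain stable, and their value of $\Phi$ does not increase. Matchings that give $z$ neither $j$ nor $k$ keep their value and their stability status. Those that give $k$ to $z$ neither become stable nor decrease in value. Thus, if the old outcome did not give $k$ to $z$, the new outcome is either the same or gives $j$ to $z$. Both properties follow.

Suppose $\bar\Pi$ is an equilibrium with outcome $\mu=r(\Pi)$. By Theorem 3.1, $\bar\Pi\in\mathcal E(\mu)$. It has only one stable matching, so someone lies. Choose a liar $z$ with no other liar among his or her descendants, and put $P=[\bar\Pi_{-z},\Pi_z]$.

Let $\nu$ be $P$-stable. The fallbacks of every non-descendant of $z$ still reach $*$. By Lemma 3.2(b), only descendants of $z$ can be worse off in $\nu$ than in $\mu$, and they are honest in $P$. Everyone else is $\mu$-faithful and no worse off. Hence every list in $P$ is $\nu$-faithful. It follows that $\nu$ is sincerely stable and has the same ranks under $P$ as under $\Pi$.

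The $P$-stable matchings are therefore a subset of the sincerely stable ones, with unchanged values, and they include $\mu$. So $r(P)=\mu$, which contradicts (E3). ∎

The theorem does not assert that an equilibrium exists, and [2] gives an egalitarian example with none. Section 6 shows that this is atypical in large random markets.

## 5 The Gale-Shapley Algorithm in Random Markets

Let $|M|=|W|=n$. The sincere lists are independent and uniformly random, with being single ranked last. We write w.h.p. for "with probability tending to one as $n\to\infty$."

**Theorem 5.1.** *There are constants $\alpha,\beta>0$ such that, under Gale-Shapley, the following hold w.h.p.*

1. *In every equilibrium, exactly one woman declares some man unacceptable.*
2. *The least total dishonesty of an equilibrium is $n\pm O(\ln^5n)$.*
3. *Some equilibrium has at most $\ln^2n$ liars, and some equilibrium has at least $\alpha n$.*
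4. *The greatest total dishonesty of an equilibrium lies between $\alpha\, n^{3/2}\sqrt{\ln n}$ and $\beta\, n^{3/2}\sqrt{\ln n}$.*

Put $\mu=\mu_W$. The men are honest, so we consider only the women's part of each tree. Throughout, $n$ is large and

$$N=\sqrt{n\ln n},\qquad d=\ln^3n,\qquad t_0=d/n,\qquad X=n/(640\ln n).$$

We use the following results of Pittel [16, 17]. W.h.p., in $\mu_W$ the women's ranks sum to $(1+o(1))n\ln n$, the men's ranks sum to $(1+o(1))n^2/\ln n$, and every woman's rank is $O(\ln^2n)$.

### 5.1 The Random Suitor Graph

Generate the men's lists from independent uniform scores in $[0,1]$, with smaller scores preferred. Run the *woman*-proposing algorithm, revealing only the proposals and their scores. Call this information the *history*.

The *weight* $x_v$ of a woman $v$ is the score that her husband gives her. It is the least score among the proposals he received. Let $B_w$ be the set of women whose husbands received a proposal from $w$. Draw an *arc* $w\to v$ if $\mu(v)$ is a suitor of $w$. There is no such arc when $v\in B_w$.

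Given the history, the rest of $w$'s list is uniformly random. We generate it by sorting independent uniform *labels* in $[0,1]$, one for each pair $(w,v)$ with $v\notin B_w$. Thus, independently over these pairs, $w\to v$ is an arc with probability $x_v$ and carries a uniform label. Each woman prefers arcs with smaller labels. An arc is *low* if its label is at most $t_0$.

**Lemma 5.2.** *W.h.p. the history has the following properties.*

- **(H1)** *Each $|B_w|\le d$, and each woman lies in at most $d$ of the sets $B_w$.*
- **(H2)** *$F(s):=|\{v:x_v\le s\}|\le8sN^2$ for all $s\ge n^{-2/3}$.*
- **(H3)** *For $s=10/N$ and for $s=(\ln n)/N$, at least $sN^2/2$ weights lie in $(s,2s]$.*
- **(H4)** *$\sum_vx_v\le2n/\ln n$.*

*Proof.* By Pittel's bound, each woman proposes only within her top $O(\ln^2n)$. The number of women who rank a given man that high is binomial with mean $O(\ln^2n)$. A Chernoff bound gives (H1).

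The scores of successive proposals are independent and uniform, and w.h.p. there are between $0.9N^2$ and $2N^2$ proposals. Chernoff bounds at the points $s=2^jn^{-2/3}$ show that at most $4sN^2$ of the first $2N^2$ scores are at most $s$. This gives (H2).

For (H3), w.h.p. at least $0.8sN^2$ scores lie in $(s,2s]$. Such a score is a weight unless the same man received another score of at most $2s$. Among the first $d$ proposals to each man, the expected total number of such pairs is at most $nd^2(2s)^2=O(\ln^7n)$. Markov's inequality gives (H3).

Given a history satisfying (H1), the number of arcs is a sum of independent indicators with mean at least $(n-d)\sum_v x_v$. It also equals the sum of the men's ranks minus $n$. Pittel's estimate therefore gives (H4). ∎

Fix such a history. By (H2), at most $n/10$ weights are at most $1/(80\ln n)$. Hence, for every woman $w$ and every set $A$ of at least $n/4$ women,

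$$\sum_{v\in A\setminus B_w}x_v\ge X,\qquad\text{so}\qquad \Pr(w\text{ has no arc into }A\text{ with label}\le t)\le e^{-tX}.\tag{1}$$

In particular, w.h.p. every woman's first arc has label at most $t_0/2$. By Chernoff bounds at the points $2^jt_0$, w.h.p. every woman has at most $4nt$ labels below $t$, for all $t\ge t_0$. Likewise she has at least $n/3$ labels below $1/2$. Thus w.h.p. the following hold for all women.

- **(R1)** An arc with label $t$ has price at most $4n\max(t,t_0)$. If $t\ge1/2$, its price is at least $n/4$.
- **(R2)** The suitor on a low arc is among the woman's top $5d$. The option of being single has price between $n-5d$ and $n$.

### 5.2 Honest Equilibria and Numbers of Liars

**Lemma 5.3.** *W.h.p. there is a settled tree $\tau_0$ with at most $\ln^2n$ liars in which one woman $w^*$ chooses to be single and all the others choose low arcs. The liars are the heaviest members of the cycles of sincere fallbacks. The tree, and the success of its construction, are determined by the history and the labelled low arcs.*

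*Proof.* The cycles of sincere fallbacks are the rotations exposed at $\mu_W$. Their expected number is $(\frac12+o(1))\ln n$ by [15], so w.h.p. there are at most $\ln^2n$. Call the heaviest member of each cycle its *head*.

Run Algorithm 1 with the non-heads first. They all choose their first arcs. This divides the women into components, each with one head who has not chosen. While two or more components remain, let the head $w$ of a smallest component choose.

Condition on all first arcs and their labels, and on the arcs of the earlier heads. For each $v\notin B_w$ outside her component, there is independently an arc $w\to v$ with label in $(t_0/2,t_0]$, with probability at least $x_vt_0/2$. At least $n/2$ women lie outside her component. By (1), she chooses a low arc except with probability $e^{-t_0X/2}=o(1/n)$. The last head, $w^*$, chooses to be single. ∎

*Proof of Theorem 5.1, parts 1–3.* Two given women have no common suitor with probability at most $\exp(-\Omega(n/\ln^2n))$, by (H1) and (H2). So w.h.p. every two women have one.

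A woman who chooses to be single in a settled tree has arcs only to her own descendants. Two such women would have disjoint sets of descendants, and hence no common suitor. Therefore exactly one woman chooses to be single. Her cheapest lists declare a man unacceptable, and the other women's do not. This proves part 1.

By (R2), every equilibrium has total dishonesty at least $n-5d$. By (R1), the tree $\tau_0$ has total price at most $n+4d\ln^2n$. This proves part 2 and the first claim of part 3.

For the second claim, start Algorithm 1 at a fixed woman, and always select next the woman to whom the last choice leads. Each selected woman's arcs have not yet been examined. By (1), w.h.p. this walk continues until $3n/4$ women have chosen.

Put $t=(\ln n)/(4n)$. A selected woman lies if she has an arc with label at most $t$ to an earlier chooser, and no such arc to anyone else. Once $n/2$ women have chosen, (1) and (H4) show that this has conditional probability at least $(1-e^{-tX})/2$, a positive constant. So w.h.p. the walk contains $\Omega(n)$ liars. Complete the algorithm in any order. ∎

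### 5.3 An Upper Bound on Total Dishonesty

Call a path of arcs $u_0\to\cdots\to u_k$ *greedy* if each step takes the arc of least label among those into the later women of the path. Its *length* is the sum of its labels. Every path in a settled tree is greedy, and so is every subpath of a greedy path.

**Lemma 5.4.** *W.h.p. every greedy path has length at most $600N$.*

*Proof.* Put $a=200N$. Define $g(y)=y$ for $0\le y\le a$, and $g(y)=3a-2a^{3/2}y^{-1/2}$ for $y\ge a$. The function $g$ is concave and less than $3a$.

If the conclusion fails, take the least $k$ for which some greedy path with $k$ arcs has length greater than $g(k)$. Then $a<k<n$, since labels are at most one. Let $V_1,\dots,V_k$ be the labels of this path. Put $t_l=V_1+\dots+V_l$ and $\theta=kg'(k)=a^{3/2}k^{-1/2}$, so that $n^{1/4}\le\theta\le a$. Minimality of $k$ and concavity give

$$t_l\ge g(k)-g(k-l)\ge l\theta/k\qquad(1\le l\le k).\tag{2}$$

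We bound the expected number of greedy paths with $k$ arcs that satisfy (2).

For fixed distinct women $u_0,\dots,u_k$, the density of the event that they form a greedy path with labels $V_1,\dots,V_k$ is at most

$$\prod_{l=1}^k\Big(x_{u_l}\prod_{j<l,\ u_l\notin B_{u_{j-1}}}(1-x_{u_l}V_j)\Big).$$

By (H1), the labels in the inner product sum to at least $t_l-d-1$. This is at least $t_l/2$ when $t_l\ge4d$. So the $l$th factor is at most $\phi(x_{u_l},t_l)$, where

$$\phi(x,t)=\mathbf 1[t\le4d]+xe^{-xt/2}.$$

Let $\psi(t)=\min(1,t/\theta)^2$. Condition (2) implies $\prod_l\psi(t_l)\ge(k!/k^k)^2\ge e^{-2k}$. Summing over the women and integrating over $t_1<\dots<t_k$, the expected number of paths is at most

$$n\,e^{2k}\frac{I^k}{k!}\le n\Big(\frac{e^3I}{k}\Big)^k,\qquad I=\sum_v\int_0^\infty\phi(x_v,t)\psi(t)\,dt.$$

The indicator in $\phi$ contributes at most $n(4d)^3/\theta^2\le N^2/\theta$ to $I$. By (H2), the other term contributes at most

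$$16\sum_v\min\big(1,(x_v\theta)^{-2}\big)=16\int_{1/\theta}^\infty\frac{2F(s)}{\theta^2s^3}\,ds\le\frac{256N^2}{\theta}.$$

Since $k\theta\ge a^2$, we obtain $e^3I/k\le257e^3/200^2<1/2$. Finally, $\sum_{k>a}n2^{-k}\to0$. ∎

*Proof of the upper bound in part 4.* In any tree, the women with more than $n/2$ descendants lie on one path. In a settled tree their labels sum to at most $600N$, by Lemma 5.4.

To handle the other women, fix one of the at most $n^n$ trees on $W\cup\{*\}$ directed toward $*$. For each $w$ with at most $n/2$ descendants, let $Y_w$ be the least label of an arc from $w$ to a non-descendant, or $1$ if there is none. These variables are independent, and (1) gives $\mathbb E\,e^{XY_w/2}\le2$. Hence

$$\Pr\Big(\sum_w Y_w>d\Big)\le2^ne^{-Xd/2}=o(n^{-n}).$$

In a settled tree, $Y_w$ is the label of the arc that $w$ chooses, if she chooses one. So w.h.p. the labels of every settled tree sum to at most $600N+d$. By part 1, (R1) and (R2), its total price is at most $n+4n(600N+2d)=O(nN)$. ∎

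### 5.4 A Long Chain of Large Lies

We now modify $\tau_0$ so that $\Omega(N)$ women each make $\Omega(n)$ swaps. Call a woman *hidden* if no low arc enters her. Call a path *chordless* if no arc goes from one of its members to a later member other than the next.

**Lemma 5.5.** *Let $w^*\to u_1\to\dots\to u_h$ be a chordless path with every $u_i$ hidden. Change $\tau_0$ so that these women follow the path and $u_h$ chooses to be single. The result is a settled tree.*

*Proof.* Hidden women are leaves of $\tau_0$, so everyone off the path still descends from $w^*$. A woman off the path loses only hidden descendants. The options she prefers to her choice are low arcs, so they still lead to her descendants.

The only non-descendants of a woman on the path are the later members of the path. By chordlessness, her only options that avoid descendants are the next arc, if there is one, and being single. ∎

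*Proof of the lower bound in part 4.* A woman $v$ fails to be hidden with probability at most $dx_v$. By (H3) and Markov's inequality, w.h.p. there are sets $L$ and $L'$, each of $\lceil4N\rceil$ hidden women, with weights in $(10/N,20/N]$ and $((\ln n)/N,2(\ln n)/N]$ respectively.

Condition on the labelled low arcs, and fix $\tau_0$, $L$ and $L'$. For hidden $v\notin B_w$, the arcs $w\to v$ are still independent. Each has probability between $x_v/2$ and $x_v$, and its label is uniform on $(t_0,1]$.

We search these arcs with a stack, without examining labels. First push all out-neighbors of $w^*$ in $L\cup L'$. W.h.p. their number $\xi_0$ lies between $\ln n$ and $20\ln n$. Then repeatedly pop a woman and push all her out-neighbors in $L$ that have never been pushed. The women pushed at a step are the *children* of the woman being examined. Each path from $w^*$ in this search tree is chordless, since the endpoint of a chord would have been pushed earlier.

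Run the search for $k=\lfloor N/200\rfloor$ pops. While at least $3N$ members of $L$ are unpushed, the number $\xi_i$ of children at the $i$th pop can be coupled so that $\xi_i^-\le\xi_i\le\xi_i^+$. Here the two bounding sequences are each i.i.d., with

$$\xi_i^-\sim\mathrm{Bin}(\lfloor2N\rfloor,5/N),\qquad \xi_i^+\sim\mathrm{Bin}(\lfloor5N\rfloor,20/N).$$

By Chebyshev's inequality, w.h.p.

$$\sum_{i\le k}\xi_i^+\le0.6N,\qquad\sum_{i\le k}(\xi_i^--1)\ge8k,\qquad\sum_{i\le k}(\xi_i^+)^2\le20000k.$$

The first bound keeps $3N$ members of $L$ unpushed throughout. Since $\mathbb E\,2^{1-\xi_i^-}<1$, the maximal inequality for supermartingales shows that the stack empties with probability at most $2^{-\xi_0}$. By the second bound, the final stack holds at least $\xi_0+8k$ women.

Every woman on the stack is a child of someone on the search-tree path from $w^*$ to the last woman popped. Let this path have $h$ arcs. Its members other than $w^*$ have at least $8k$ children in total. Cauchy–Schwarz gives $(8k)^2\le20000kh$, so $h\ge k/400$.

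The labels on this path have not been examined, so w.h.p. at least $h/3$ of them exceed $1/2$. By Lemma 5.5 and (R1), some settled tree has total price at least $hn/12=\Omega(nN)$. This completes the proof of Theorem 5.1. ∎

## 6 Extension to the Egalitarian Mechanism

Theorem 4.1 says what an optimizing mechanism cannot produce. The tree $\tau_0$ shows what the egalitarian mechanism can produce instead. The *total rank* of a matching is the sum of the ranks that all individuals give their partners.

**Theorem 6.1.** *Let $r$ always select among the putatively stable matchings of least submitted total rank, with any tie-breaking rule. In the random market of Section 5, w.h.p. both $\mu_W$ and $\mu_M$ are equilibrium outcomes.*

W.h.p. each of these matchings has sincere total rank $(1+o(1))n^2/\ln n$, whereas the sincere optimum is $(2+o(1))n^{3/2}$ [16, 17]. The loss is a factor of order $\sqrt n/\ln n$.

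By symmetry, we need only treat $\mu=\mu_W$. Call a man *torn* if two women who both rank him in their top $5d$ are within $5d$ places of each other on his list.

**Lemma 6.2.** *W.h.p. the following hold.*

*(a) At most $d^4$ men are torn.*

*(b) If $u\to w$ is a low arc and $w$ is a liar in $\tau_0$, then $\mu(w)$ ranks $u$ at least $n^{3/4}$ places above $w$.*

*(c) Every woman has at least $\sqrt n$ suitors in her top $n^{2/3}/2$.*

*Proof.* (a) Without conditioning on the history, the lists are independent. The expected number of torn men is thus at most $n\cdot5dn\cdot(5d/n)^2=125d^3$.

(b) The expected number of cycles of low arcs with all weights below $n^{-0.1}$ is at most $\sum_{k\ge2}(dn^{-0.1})^k=o(1)$. So w.h.p. every liar in $\tau_0$ has weight at least $n^{-0.1}$. By Chernoff bounds, w.h.p. every woman of such weight has at least $n^{0.9}/2$ incoming arcs, of which at most $2d$ are low.

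Given the history and all arcs and labels, each man orders the women he prefers to his wife uniformly at random. Each of the at most $2d\ln^2n$ relevant arcs therefore violates (b) with probability at most $2n^{-0.15}$.

(c) By (1) and a Chernoff bound, w.h.p. every woman has at least $\sqrt n$ arcs with label at most $n^{-0.4}$. These suitors are among her top $d+4n^{0.6}$. ∎

*Proof of Theorem 6.1.* Let $\bar\Pi\in\mathcal E(\mu)$ have tree $\tau_0$. Conditions (E1) and (E2) hold as in Theorem 3.1. Suppose that (E3) fails, so that a liar $w$ obtains $\mu(w)$ from a closer list. That list is at distance less than $n$ from $\Pi_w$.

Let $y$ be its first option. By Lemma 3.3, $y$ has a smaller price than $\tau_0(w)$, so it leads to a descendant of $w$. Moreover, $y$ is among the first $n^{2/3}$ entries. Otherwise at least $n^{2/3}/2-1$ entries from outside her sincere top $n^{2/3}/2$ would precede all the suitors in Lemma 6.2(c), giving more than $n$ inversions.

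Let $\nu$ be a matching selected after her deviation. Move $\mu(w)$ to the top of her list, and call the resulting profile $P$. The total rank of $\nu$ falls by as much as that of any matching, and no matching that separates $w$ from $\mu(w)$ becomes stable. So $\nu$ minimizes the total rank $T$ among the $P$-stable matchings.

The matching $\mu$ is also $P$-stable. The women's fallbacks contain exactly one cycle, and it passes through $w$. Let $\mu'$ be the stable matching obtained from this cycle by Lemma 3.2(a). We show that $T(\mu')<T(\nu)$.

First compare $\mu'$ with $\mu$. On each arc $u\to v$ of the cycle, woman $u$ loses places and man $\mu(v)$ gains places. Woman $w$ loses at most $n^{2/3}+1$. The other women of the cycle use low arcs, so each loses at most $5d$, and the man on her arc gains more than $5d$ unless he is torn. On the arc into $w$, the man gains at least $n^{3/4}$ by Lemma 6.2(b). Therefore

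$$T(\mu')\le T(\mu)+n^{2/3}+1+5d(d^4+1)-n^{3/4}.$$

Next compare $\nu$ with $\mu$. If a woman were worse off in $\nu$, then following fallbacks would show, by Lemma 3.2(b), that $w$ is worse off. But $\nu(w)=\mu(w)$. So every woman who changes partner gains, and by (H1) she gains at most $d$ places. Her new partner is worse off by (F1), and he loses more than $5d$ places unless he is torn. Therefore

$$T(\nu)\ge T(\mu)-d^5.$$

For large $n$, these bounds give $T(\mu')<T(\nu)$, a contradiction. ∎

We have not determined whether the egalitarian mechanism typically has other equilibrium outcomes. The leading constant in Theorem 5.1(4), and the largest possible fraction of liars, also remain open.
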